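# The Number of Binary Variables in Compact Cost-Independent Formulations of the Quadratic Assignment Problem on the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic assignment problem in which one coefficient matrix is the adjacency matrix of the hypercube with $n=2^d$ vertices. We consider mixed integer linear formulations in which the other matrix enters only the objective, and does so linearly. Mittelmann, Peng and Wu gave such a formulation with $n(n-1)/2$ binary variables and $O(n^3\log n)$ constraints. We construct one with $\frac12n\log_2n+O(n\log\log n)$ binary variables and $(\frac12+o(1))n^2$ constraints.

We then prove that both leading terms are optimal in this class. If all integer variables are binary and there are at most $s\ge n$ inequalities, then $\frac12n\log_2n-O(n\log\log s)$ binary variables are necessary. Any formulation with $o(n^2)$ integer variables needs $(\frac12-o(1))n^2$ inequalities. For polynomial-size formulations with general integer variables we obtain the weaker bound of $\Omega(n\log n/\log\log n)$ integer variables.

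**Keywords:** Quadratic Assignment Problem (QAP), Integer Linear Program (ILP), Hypercube, Extended Formulation, Lower Bound

## 1. INTRODUCTION

Given $n\times n$ matrices $A$ and $B$, the quadratic assignment problem asks for

$$\min_{X\in\Pi}\ \mathrm{Tr}(XAX^TB),\tag{1}$$

where $X$ ranges over the permutation matrices. We treat the case in which $B$ is the adjacency matrix of the hypercube $Q_d$, with $d\ge3$ and $n=2^d$. This case arises when binary words are assigned to the symbols of a source before transmission over a noisy channel [13]. Logarithms have base 2, and all implied constants are absolute.

Let $V=\mathbb F_2^d$ be the vertex set of $Q_d$, and write $u\sim v$ for adjacency. An *assignment* is a bijection $\pi$ from $V$ to a set of $n$ *items*. Two items are *adjacent under* $\pi$ if they occupy adjacent vertices, and $W^\pi$ is the adjacency matrix of this relation. Problem (1) is then the minimization of $\mathrm{Tr}(AW)$ over the polytope

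$$P=\mathrm{conv}\{W^\pi:\ \pi\text{ an assignment}\}.$$

Several ILP models are available. The linearization of Adams and Johnson [2] has $n^2$ binary variables and $O(n^4)$ constraints. The models of Kaufman and Broeckx [11] and of Nyberg and Westerlund [14] are smaller, but place the data in the constraints. Mittelmann, Peng and Wu [13, Theorem 4.3] used the geometry of $Q_d$ to describe the matrices $W^\pi$ with $n(n-1)/2$ binary variables and $O(n^3\log n)$ constraints.

A count of $O(n\log n)$ binary variables is not new in itself. Logarithmic encodings [19] reduce the model of [2] to $n\log n$ binary variables, and a bound of the same order is known for the traveling salesman problem [5]. To ask how far such reductions can go, we fix the class of models, in line with [5, 18].

**Definition 1.1** *A formulation is a finite system of linear equations and inequalities that does not depend on $A$. Its variables are the entries of a symmetric matrix $W$ with zero diagonal and any number of further variables, $k$ of which must be integral. For every real $A$, the minimum of $\mathrm{Tr}(AW)$ over the feasible points must exist and equal the value of (1). The formulation is binary if all $k$ integer variables are restricted to $\{0,1\}$. Its size is the number of inequalities, including bounds on continuous variables.*

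Equivalently, every feasible $W$ lies in $P$ and every $W^\pi$ is feasible. The first property follows by separation, and the second by taking $A=-W^\pi$. Some restriction on how $A$ enters is unavoidable, since otherwise a model could encode its own optimum.

Lower bounds on $k$ have been proved for other problems. After work of Hildebrand, Weismantel and Zenklusen [10], Cevallos, Weltge and Zenklusen [5] obtained $\Omega(n/\log n)$ for compact formulations of matching, cut and traveling salesman problems on $n$ nodes. Schade, Sinha and Weltge [18] obtained $\Omega(n/\log^2n)$ for stable set and knapsack. The proofs in [5, 18] turn a formulation into one linear program for the whole polytope. That route cannot reach $n\log n$ here, because $P$ has a purely linear formulation of size $2^{O(n\sqrt{\log n})}$ (see Section 5). We know of no earlier lower bound for problem (1) on the hypercube.

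Our first contribution is an explicit binary formulation with

$$\tfrac12n\log n+O(n\log\log n)\ \text{ binary variables and }\ \tbinom n2+O(n^2/\log n)\ \text{ constraints}$$

(Theorem 4.3). The factor $\frac12$ comes from an elementary observation: once one side of a bipartite graph is filled, a linear assignment problem remains. The work lies in exploiting this with only $o(n^2)$ constraints beyond $W\ge0$.

Our second and main contribution is that this observation cannot be improved on. Every binary formulation of size at most $s$, where $s\ge n$, has

$$k\ \ge\ \tfrac12n\log n-O(n\log\log s)$$

(Theorem 5.1). Hence the least number of binary variables in a binary formulation of polynomial size is $\frac12n\log n\pm O(n\log\log n)$. The number of constraints above is also asymptotically optimal when $k=o(n^2)$ (Theorem 5.2). At polynomial size, general integer variables can save at most a factor $O(\log\log n)$ (Theorem 5.4).

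Section 2 proves two geometric facts about the hypercube. Section 3 uses them to show that a small linear program captures few vertices of a certain face of $P$. Section 4 presents the new formulations and can be read independently. Section 5 derives the lower bounds, and Section 6 lists what remains open.

## 2. TWO GEOMETRIC PROPERTIES OF THE HYPERCUBE

In this section we show that the hypercube has a small rigid dominating set, and that any set containing somewhat more than half of its vertices carries a small model of a complete graph.

**Lemma 2.1** *There is a set $H\subseteq V$ with $|H|\le18n/d$ such that*

*(a) every vertex outside $H$ has at least three neighbors in $H$;*

*(b) every injective map $\psi:H\to V$ that sends adjacent vertices to adjacent vertices extends to an automorphism of $Q_d$.*

**Proof:** Split the coordinates into three blocks, each of length at least $\lfloor d/3\rfloor$, and write $v=(v^1,v^2,v^3)$. Let $q$ be the largest integer with $2^q-1\le d/3$, so that $2^q>d/6$. Let $D_t$ consist of the words on block $t$ whose first $2^q-1$ coordinates form a word of the Hamming code. Then $D_t$ has density $2^{-q}$, and every word outside $D_t$ has a neighbor in $D_t$. The set

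$$H=\{v:\ v^t\in D_t\text{ for some }t\}$$

therefore has the stated size and satisfies (a).

For (b), note that $H$ is the union of the subcubes $K_{t,c}=\{v:v^t=c\}$ with $c\in D_t$. The map $\psi$ sends 4-cycles to 4-cycles, and opposite edges of a 4-cycle in $Q_d$ are parallel. So within one subcube, parallel edges have parallel images.

Fix a direction $e$, say in block 3. The subcubes that contain edges of direction $e$ are the $K_{1,c}$ and the $K_{2,c'}$, and each $K_{1,c}$ shares such an edge with each $K_{2,c'}$. Hence the images of all these edges have a common direction $\theta(e)$. Any two directions occur together at a vertex of some subcube, so $\theta$ is injective. The union of the subcubes is connected. Therefore $\psi$ agrees with a translation composed with the coordinate permutation $\theta$. q.e.d.

We fix such a set $H$ and call its elements *anchors*. For an integer $h\ge2$ put

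$$m=12h^2d^3,\qquad \kappa=128m^3d.\tag{2}$$

The next proof passes to an expanding subgraph, a standard step, and then follows the minor-building argument of Plotkin, Rao and Smith [15].

**Lemma 2.2** *Let $U\subseteq V$ satisfy $|U|\ge n/2+(n\log\kappa)/d$. Then $U$ contains disjoint nonempty sets $B_1,\dots,B_h$, of total size at most $m$, such that each induces a connected subgraph and any two are joined by an edge.*

**Proof:** Write $e(Y)$ for the number of edges inside $Y$, and put $\tau=\log\kappa$. We have $e(U)\ge nd/2-d(n-|U|)\ge\tau|U|$. So there is an inclusion-minimal nonempty set $Y\subseteq U$ with

$$e(Y)\ge|Y|\Big(\tau-1+\frac{\log|Y|}{d}\Big).$$

Let $N=|Y|$. The edge-isoperimetric inequality $e(Y)\le\frac12N\log N$ [9] gives $N\ge\kappa^2/4\ge24md^2$. If $Y$ is split into nonempty parts $Z$ and $Z'$, minimality shows that the number of edges between them exceeds

$$\frac1d\Big(|Z|\log\frac N{|Z|}+|Z'|\log\frac N{|Z'|}\Big)\ge\frac{\min(|Z|,|Z'|)}{d}.$$

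Let $\partial Z$ be the set of vertices of $Y\setminus Z$ with a neighbor in $Z$, and put $\gamma=1/(6d^2)$. It follows that

$$|\partial Z|\ge2\gamma|Z|\qquad\text{whenever }|Z|\le3N/4.\tag{3}$$

Call a partition $Y=T\cup B_1\cup\dots\cup B_j\cup C$ with $0\le j\le h$ *admissible* if:

- the $B_t$ are nonempty, connected, pairwise joined, and of size at most $m/h$;
- $|T|\le3N/4$ and $|\partial T\cap C|\le\gamma|T|$.

The partition with $C=Y$ is admissible. In any admissible partition, (3) gives $2\gamma|T|\le\gamma|T|+m$. Thus $|T|\le N/4$ and $C\ne\emptyset$.

Choose an admissible partition with $|T|$ maximal and then with $j$ maximal, and suppose that $j<h$. Every $B_t$ has a neighbor in $C$, since otherwise it could be moved into $T$. For the same reason, every nonempty $Z\subseteq C$ with $|Z|\le|C|/2$ satisfies $|\partial Z\cap C|>\gamma|Z|$.

Since $(1+\gamma)^{6d^3}\ge2^d$, every ball of radius $6d^3$ in the subgraph induced by $C$ contains more than half of $C$. This subgraph therefore has diameter at most $12d^3$. Join one vertex of $C$ to a neighbor of each $B_t$ by shortest paths in $C$. Their union has at most $1+12jd^3\le m/h$ vertices and can serve as $B_{j+1}$. This contradicts the choice of $j$. q.e.d.

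## 3. A FACE OF THE POLYTOPE AND ITS LINEAR RELAXATIONS

The matrix $W^\pi$ records which items are adjacent, but not where they are. In this section we first find a large face of $P$ on which positions are linear functions of $W$. We then bound the number of its vertices that a small linear program can contain. Throughout the section the items are identified with $V$.

Choose $r$ with $d^3\le2^r<2d^3$. Choose $c_1,\dots,c_d\in\mathbb F_2^r$ greedily, so that none is zero or a sum of at most three earlier ones. Then no nonempty set of at most four of them sums to zero. The *color* of $v\in V$ is $\chi(v)=\sum_jv_jc_j$.

Let $\Gamma$ be the set of permutations of $V$ that fix every anchor and preserve colors. Let $\Phi$ be the face of $P$ defined by

$$\begin{aligned}w_{uu'}&=1&&\text{for adjacent anchors }u,u',\\ w_{iu}&=0&&\text{for }i\notin H\text{ and }u\in H\text{ such that }u\text{ has no neighbor of color }\chi(i).\end{aligned}\tag{4}$$

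**Lemma 3.1** *We have $\Phi=\mathrm{conv}\{W^\pi:\pi\in\Gamma\}$ and $\log|\Gamma|\ge nd-O(n\log d)$. For every $v\notin H$ and every item $i$ there is a linear function $x_{vi}$ such that, for $\pi\in\Gamma$, the value $x_{vi}(W^\pi)$ is 1 if $\pi(v)=i$ and 0 otherwise.*

**Proof:** Every $\pi\in\Gamma$ satisfies (4). Conversely, let $W^\pi$ satisfy (4), and apply Lemma 2.1(b) to the restriction of $\pi^{-1}$ to $H$. Composing $\pi$ with an automorphism does not change $W^\pi$, so we may assume that $\pi$ fixes every anchor.

Let $v\notin H$ and $i=\pi(v)$. There are three indices $j$ for which $v+e_j$ is an anchor. By (4), for each of them there is a $j'$ with $\chi(v)+\chi(i)=c_j+c_{j'}$. If the left side were nonzero, it would determine the pair $\{j,j'\}$, and a pair cannot contain three indices. Hence $\chi(i)=\chi(v)$, and $\pi\in\Gamma$.

The $N\ge n-18n/d$ vertices outside $H$ fall into fewer than $2d^3$ color classes. So $|\Gamma|\ge N!/(2d^3)^N$, which gives the estimate.

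Finally, fix an anchor $u\sim v$. Put $x_{vi}=w_{iu}$ if $i\notin H$ and $\chi(i)=\chi(v)$, and put $x_{vi}=0$ otherwise. This works because the neighbors of $u$ have distinct colors. q.e.d.

The next lemma is the core of the paper. It finds the matrix $(|a\cap b|-1)^2$, used in [6] for the correlation polytope, inside *every* family of somewhat more than $n^{n/2}$ assignments. Routing that matrix through a graph minor is a known device, see [1]. Step 1 is a simple relative of the Sauer-type bounds for pseudo-cubes in [8].

**Lemma 3.2** *Let $h\ge2$, and let $m$ and $\kappa$ be given by (2). Let $S\subseteq\Gamma$ satisfy $|S|\ge n^{n/2}\kappa^{2n}$, and let $\mathcal B$ be a nonempty family of subsets of $[h]=\{1,\dots,h\}$. Then there are affine functions $f_a$ for all $a\subseteq[h]$, and assignments $\pi_b\in S$ for at least half of the sets $b\in\mathcal B$, such that*

$$0\le f_a\le4m^2d^2\ \text{ on }\Phi,\qquad f_a(W^{\pi_b})=(|a\cap b|-1)^2.$$

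**Proof:** *Step 1: a large set of flexible vertices.* For $U\subseteq V$, let $S_U$ be the set of restrictions to $U$ of members of $S$. Choose $U$ to maximize $|S_U|/\kappa^{|U|}$. Comparison with $V$ gives $n^{|U|}\ge|S_U|\ge|S|\kappa^{-n}$, and so $|U|\ge n/2+(n\log\kappa)/d$.

For $u\in U$, a *$u$-line* is a maximal subset of $S_U$ whose members agree outside $u$. Members of one line have distinct entries at $u$. There are $|S_{U\setminus\{u\}}|\le|S_U|/\kappa$ such lines. Hence the size $L$ of the $u$-line through a uniformly random member of $S_U$ satisfies

$$\mathbb E[1/L]\le1/\kappa.\tag{5}$$

In particular $U$ contains no anchor. Take $B_1,\dots,B_h\subseteq U$ from Lemma 2.2, and let $F$ be their union. For each member of $S_U$, fix one extension in $S$.

*Step 2: the functions.* Suppose that we are given $\rho\in S_U$ and, for each $v\in F$, a set $J_v$ of items with $\rho(v)\notin J_v$. Choose a vertex $v_t\in B_t$ for each $t$. For each pair $t\ne t'$ choose adjacent vertices $u_{tt'}\in B_t$ and $u_{t't}\in B_{t'}$. Define

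$$\Delta=\sum_{v\in F}\Big(1-x_{v,\rho(v)}-\sum_{j\in J_v}x_{vj}\Big)+\sum_{t=1}^h\ \sum_{\substack{u,v\in B_t\\u\sim v}}\ \sum_{j\in J_v}w_{\rho(u),j},$$

$$f_a=1-\sum_{t\in a}x_{v_t,\rho(v_t)}+\sum_{\substack{t,t'\in a\\t\ne t'}}w_{\rho(u_{tt'}),\rho(u_{t't})}+h\Delta,$$

where all pairs are ordered.

Evaluate these functions at $W^\pi$ with $\pi\in\Gamma$. Each bracket in $\Delta$ is 0 or 1, so $\Delta$ is an integer between 0 and $m+md^2$. This gives $f_a\le4m^2d^2$, and it gives $f_a\ge0$ when $\Delta\ge1$.

Suppose that $\Delta=0$, that $u\sim v$ lie in the same $B_t$, and that $\pi(u)=\rho(u)$. The second sum shows that $\pi(v)\notin J_v$, and the first then shows that $\pi(v)=\rho(v)$. By connectivity, $\pi$ agrees with $\rho$ on all of $B_t$ or nowhere on $B_t$. If it agrees for exactly $\nu$ indices $t\in a$, then

$$f_a\ge1-\nu+\nu(\nu-1)=(\nu-1)^2\ge0.$$

The stated bounds thus hold on $\Phi$, for every choice of $\rho$ and the sets $J_v$.

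*Step 3: the assignments.* Let $\rho$ be uniform on $S_U$. Independently, give each pair consisting of $v\in F$ and an item $j$ an independent uniform label $\xi_{vj}\in[0,1]$. Put

$$p=\frac1{8m^2d},\qquad J_v=\{j\ne\rho(v):\ \xi_{vj}\le p\}.$$

Fix $b\in\mathcal B$, and list the vertices of $D=\bigcup_{t\notin b}B_t$ as $u_1,\dots,u_N$. Put $\sigma_0=\rho$. Let $\sigma_l$ be the member of the $u_l$-line through $\sigma_{l-1}$ whose entry $j$ at $u_l$ has the smallest label $\xi_{u_lj}$. Put $\sigma=\sigma_N$, and let $\pi_b\in S$ be its fixed extension.

Each step uses fresh labels, so it chooses a uniform member of the current line. A trajectory therefore has probability $|S_U|^{-1}\prod_l1/L_l$, where $L_l$ is the size of the line containing $\sigma_{l-1}$ and $\sigma_l$. Consequently every $\sigma_l$ is uniform on $S_U$. Moreover, given $\sigma_l,\dots,\sigma_N$, the point $\sigma_{l-1}$ is uniform on the $u_l$-line through $\sigma_l$.

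Call $b$ *good* if the following hold, with adjacency taken under $\pi_b$.

**G1** For every $v\in D$, we have $\sigma(v)\in J_v$.

**G2** For $u\in D$ and $v\in F$, the item $\rho(u)$ is adjacent to neither $\rho(v)$ nor $\sigma(v)$.

**G3** For $u,v\in F$, no item of $J_v\setminus\{\sigma(v)\}$ is adjacent to $\rho(u)$.

Condition G1 fails at $u_l$ only if step $l$ keeps the old entry, or if all $L_l$ labels on the line exceed $p$. Given the line, this has probability at most $1/L_l+(1-p)^{L_l}\le2/(pL_l)$. By (5), G1 fails with probability at most $2m/(p\kappa)=1/8$.

For G2, reveal the trajectory backwards. The point $\sigma$ determines $\pi_b$, and $\rho(v)=\sigma(v)$ for $v\in F\setminus D$. When $\rho(u_l)=\sigma_{l-1}(u_l)$ is revealed, it is uniform among $L_l$ items. It must avoid the neighbors of $\sigma(F)$ and of the items $\rho(u_{l'})$ with $l'>l$. These are at most $2md$ items, and they are already known. By (5), G2 fails with probability at most $2m^2d/\kappa\le1/8$.

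For G3, condition on the whole trajectory, and let $j\ne\sigma(v)$. Either $\xi_{vj}$ is independent of the trajectory, or it is conditioned on another given label being the smallest on its line. The probability of the latter event is nondecreasing in $\xi_{vj}$. In both cases $\xi_{vj}\le p$ has conditional probability at most $p$. At most $m^2d$ triples $(u,v,j)$ matter, so G3 fails with probability at most $m^2dp=1/8$.

Each $b$ is thus good with probability greater than $1/2$. Fix $\rho$ and labels for which at least half of $\mathcal B$ is good, and define $f_a$ as in Step 2.

*Step 4: evaluation.* Let $b$ be good, and evaluate at $W^{\pi_b}$. The first sum in $\Delta$ vanishes by G1. In the second sum, terms with $j\ne\sigma(v)$ vanish by G3. If $j=\sigma(v)\in J_v$, then $v\in D$, hence $u\in D$, and the term vanishes by G2. So $\Delta=0$.

By G1, $x_{v_t,\rho(v_t)}=1$ exactly when $t\in b$. The term $w_{\rho(u_{tt'}),\rho(u_{t't})}$ equals 1 if $t,t'\in b$, and it equals 0 otherwise by G2. With $\nu=|a\cap b|$ we obtain $f_a=1-\nu+\nu(\nu-1)=(\nu-1)^2$. q.e.d.

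We next recall Razborov's main lemma on set disjointness.

**Theorem 3.3** [16] *There are constants $\alpha,\beta\in(0,1]$ such that the following holds for all sufficiently large $\ell$ and $h=4\ell-1$. Let $\mu_0$ and $\mu_1$ be the uniform distributions on the pairs $(a,b)$ of $\ell$-subsets of $[h]$ with $|a\cap b|=0$ and $|a\cap b|=1$, respectively. Then every rectangle $\mathcal R=\mathcal A_1\times\mathcal A_2$ satisfies $\mu_1(\mathcal R)\ge\alpha\mu_0(\mathcal R)-2^{-\beta h}$.*

We combine it with Lemma 3.2 by the factorization argument of Yannakakis [20], in the approximate form of [4].

**Theorem 3.4** *There is a constant $c$ with the following property. Let $s\ge n$ and $\eta=(\log s)^{-c}$. Let $Q$ be a polyhedron in $W$ and further variables, described by equations and at most $s$ inequalities. Suppose that its projection onto $W$ lies in $(1+\eta)\Phi-\eta\Phi$. Then this projection contains $W^\pi$ for at most $n^{n/2}(\log s)^{cn}$ assignments $\pi\in\Gamma$.*

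**Proof:** Choose $h=4\ell-1=O(\log s)$ so large that Theorem 3.3 applies and

$$(s+1)h^22^{-\beta h}<\alpha/4.$$

Since $3\le d\le\log s$, we can fix $c$ so that $\kappa^2\le(\log s)^c$ and $4m^2d^2\eta\le\alpha/4$.

Suppose that the conclusion fails. Apply Lemma 3.2 to the set $S$ of these assignments, with $\mathcal B$ the family of all $\ell$-subsets of $[h]$. For $\ell$-subsets $a$ and $b$, put $M_{ab}=(|a\cap b|-1)^2+\alpha/4$ if $\pi_b$ is defined, and $M_{ab}=0$ otherwise.

The function $f_a+\alpha/4$ is nonnegative on $Q$. By the Farkas lemma, on $Q$ it is a nonnegative combination of the constant 1 and the slacks of the inequalities. Evaluating at points of $Q$ above the matrices $W^{\pi_b}$ writes $M$ as a sum of at most $s+1$ nonnegative rank-one matrices.

Each summand has entries at most $h^2$, so it is $h^2$ times an average of indicator matrices of rectangles. Theorem 3.3 now gives

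$$\frac\alpha4\ \ge\ \mathbb E_{\mu_1}M\ \ge\ \alpha\,\mathbb E_{\mu_0}M-(s+1)h^22^{-\beta h}\ >\ \frac\alpha2-\frac\alpha4.$$

Here $\mathbb E_{\mu_0}M\ge1/2$ because $b$ is uniform under $\mu_0$. This is a contradiction. q.e.d.

## 4. NEW ILP FORMULATIONS

In this section we build a family of binary formulations. The binary variables name the item on each vertex of even weight, and only a group of items for each vertex of odd weight. To save constraints, we never store the assignment matrix, and we compare the rows of $W$ only after compressing them.

If $c\in\{0,1\}$ and $y\in[0,1]$, the standard inequalities

$$0\le t\le c,\qquad c+y-1\le t\le y\tag{6}$$

force $t=cy$. Hence a Boolean circuit with 0/1 inputs can be simulated by continuous variables, with $O(1)$ constraints per gate (compare [20]). Sorting networks were used in linear formulations by Goemans [7], and with attached data in quadratic binary models by Friedl et al. [21]. We need the following version.

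**Lemma 4.1** *Consider at most $2n$ records. Each consists of a key of at most $d$ variables with values in $\{0,1\}$, and a load of $M$ variables with values in $[0,1]$. There is a system of $O(nd^2(d+M))$ linear constraints in new continuous variables that has a unique solution for every such input. Its output variables list the records in nondecreasing order of keys.*

**Proof:** Batcher's network [3] has $O(nd^2)$ comparators. At each comparator, a circuit with $O(d)$ gates computes the bit $c$ indicating that the keys are out of order. Corresponding entries $y,y'$ of the two records are replaced by $y-cy+cy'$ and $y'-cy'+cy$, using (6). q.e.d.

Fix an integer $\lambda$ with $0\le\lambda\le d$, and a prime $q$ with $d^2<q\le2d^2$. Regard $g\in\{0,1\}^\lambda$ as the coefficient vector of a polynomial of degree less than $\lambda$ over $\mathbb F_q$. Let $\varphi(g)\in\{0,1\}^{q^2}$ be the indicator vector of the graph of this polynomial. This is the superimposed code of Kautz and Singleton [12].

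The vector $\varphi(g)$ has a circuit with $O(\lambda q^2+q^2)=O(d^5)$ gates. For each argument, the circuit stores the successive partial sums of the polynomial as unit vectors of length $q$.

**Lemma 4.2** *Let $\omega$ and $\omega'$ be nonnegative vectors indexed by $\{0,1\}^\lambda$, and let $\omega'$ have at most $d$ nonzero entries. If $\sum_g\omega_g\varphi(g)=\sum_g\omega'_g\varphi(g)$, then $\omega=\omega'$.*

**Proof:** Two distinct polynomials agree at fewer than $d$ arguments, and $q>d^2$. So for each $g$ there is a coordinate at which $\varphi(g)$ is 1, while $\varphi(g')$ is 0 for all $g'\ne g$ in the support of $\omega'$. If $g$ is outside that support, this coordinate gives $\omega_g=0$. Once this is known, the same choice for $g$ inside the support gives $\omega_g=\omega'_g$. q.e.d.

Label the items by pairs $(g,r)$ with $g\in\{0,1\}^\lambda$ and $r\in\{0,1\}^{d-\lambda}$, and put $R=2^{d-\lambda}$. The binary variables are

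$$g_v\in\{0,1\}^\lambda\quad(v\in V),\qquad r_u\in\{0,1\}^{d-\lambda}\quad(u\text{ even}).$$

Every vertex $v$ also has a continuous vector $y_v=(y_{vr})_r\in\mathbb R^R$. We minimize $\mathrm{Tr}(AW)$ subject to the following conditions.

**C1** $w_{ij}\ge0$ for each unordered pair of distinct items, and $\sum_jw_{ij}=d$ for each item $i$.

**C2** $y_v\ge0$ and $\sum_ry_{vr}=1$ for all $v$, and $\sum_ry_{ur}\,r=r_u$ for all even $u$.

**C3** Sort the $n$ records with key $g_v$ and load $y_v$, and cut the output into blocks of length $R$. The successive blocks must have the successive words of $\{0,1\}^\lambda$ as their keys. The loads in each block must sum to the all-ones vector.

**C4** For even vertices $u$ and for all items $i$, form the vectors

$$T_u=\Big(\frac1d\sum_{v\sim u}y_{vr}\,\varphi(g_v)\Big)_r,\qquad T'_i=\Big(\frac1d\sum_gw_{i,(g,r)}\,\varphi(g)\Big)_r$$

in $[0,1]^{Rq^2}$. Sort together the records with key $(g_u,r_u)$ and load $T_u$, and the records with key $i$ and load $T'_i$. Consecutive outputs with equal keys must have equal loads.

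The products in $T_u$ are expressed by (6). For the last requirement, a circuit computes the bit $e$ indicating that two consecutive keys are equal, and corresponding load entries may differ by at most $1-e$.

**Theorem 4.3** *For every $0\le\lambda\le d$, conditions C1–C4 give a binary formulation with*

$$\frac{n(d+\lambda)}2\ \text{ binary variables and }\ \binom n2+O\Big(\frac{n^2d^6}{2^\lambda}\Big)\ \text{ constraints},$$

*counting all equations, inequalities and bounds. For $\lambda=\min(d,\lceil7\log d\rceil)$ these numbers are $\frac12n\log n+O(n\log\log n)$ and $\binom n2+O(n^2/\log n)$.*

**Proof:** The binary variables number $n\lambda+\frac n2(d-\lambda)$. The sign constraints on $W$ number $\binom n2$. The circuits for $\varphi$ need $O(nd^5)$ constraints, the products need $O(nRd^4)$, and the sorting networks need $O(nRd^6)$. The remaining constraints are also $O(nRd^6)$ in number, and $R=n/2^\lambda$.

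Let $\pi$ be an assignment. For $\pi(v)=(g,r)$, set $g_v=g$, let $y_v$ be the unit vector at $r$, and set $r_v=r$ if $v$ is even. With $W=W^\pi$, conditions C1–C3 hold. In C4, equal keys occur only in the pairs $u,\pi(u)$, and $T_u=T'_{\pi(u)}$. So $W^\pi$ is feasible.

Conversely, take a feasible point. Define a matrix $X$, which is not a variable of the model, by $x_{v,(g,r)}=y_{vr}$ if $g=g_v$ and $x_{v,(g,r)}=0$ otherwise. By C2 and C3, $X$ is doubly stochastic. For even $u$, the vector $r_u$ is an extreme point of the unit cube, so C2 makes $y_u$ the unit vector at $r_u$.

By Birkhoff's theorem, $X$ is a convex combination of the matrices of assignments $\pi$, with weights $\theta_\pi$. All these assignments put the item $(g_u,r_u)$ on each even vertex $u$. Let $W'=\sum_\pi\theta_\pi W^\pi\in P$. For $i=(g_u,r_u)$ we have

$$w'_{i,(g,r)}=\sum_{v\sim u}x_{v,(g,r)}.$$

For fixed $r$, this is nonzero for at most $d$ values of $g$. The equation $T_u=T'_i$, which holds by C4, says that for every $r$

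$$\sum_gw'_{i,(g,r)}\varphi(g)=\sum_gw_{i,(g,r)}\varphi(g).$$

By Lemma 4.2, row $i$ of $W$ equals row $i$ of $W'$.

Now let $j$ be any item that is not placed on an even vertex. By symmetry, row $j$ of $W$ agrees with row $j$ of $W'$ in the columns of the items on even vertices, and these entries already sum to $d$. By C1, the remaining entries of the row vanish, as they do in $W'$. Hence $W=W'\in P$. q.e.d.

At an optimal point, every assignment with $\theta_\pi>0$ solves (1). The choice $\lambda=0$ gives a polynomial-size formulation with exactly $\frac12n\log n$ binary variables. The choice $\lambda=d$ uses $n\log n$ binary variables, and only $O(n\log^6n)$ constraints besides $W\ge0$.

## 5. LOWER BOUNDS FOR ILP FORMULATIONS

In this section we show that both leading terms in Theorem 4.3 are optimal. We begin with the number of binary variables.

**Theorem 5.1** *There is a constant $C$ such that every binary formulation of size at most $s$, where $s\ge n$, has*

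$$k\ \ge\ \tfrac12n\log n-Cn\log\log s.$$

*In particular, for fixed $\varepsilon>0$ and large $n$, a binary formulation with $k\le(\frac12-\varepsilon)n\log n$ has size at least $2^{n^{\varepsilon/C}}$.*

**Proof:** Fix the values of the binary variables and add the equations (4). The result is a polyhedron with at most $s$ inequalities. Its projection lies in $\Phi$, and $\Phi\subseteq(1+\eta)\Phi-\eta\Phi$. Every $W^\pi$ with $\pi\in\Gamma$ lies in one of these $2^k$ projections. Theorem 3.4 gives

$$|\Gamma|\le2^kn^{n/2}(\log s)^{cn}.$$

The claim follows from Lemma 3.1, since $\log d\le\log\log s$. q.e.d.

Some bound on the size is necessary. Fill the vertices in order of Hamming weight, remembering the set of used items and the items on the last $2\binom d{\lfloor d/2\rfloor}$ vertices. Assignments then correspond to paths in an acyclic network with $2^nn^{O(n/\sqrt d)}$ arcs, and $W^\pi$ is linear in the arc flow. This gives a formulation with $k=0$ and size $2^{O(n\sqrt{\log n})}$.

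For the number of constraints, a dimension count suffices.

**Theorem 5.2** *Every formulation of size $s$ with $k$ integer variables satisfies $s+k\ge n(n-3)/2$.*

**Proof:** We first show that $\dim P\ge\binom n2-n$. Number the items $1,\dots,n$. Let $A$ be symmetric with zero diagonal, and suppose that $\mathrm{Tr}(AW)$ is constant on $P$.

Put distinct items $i,i'$ on the vertices $0$ and $e_2+e_3$, and two further items $j,j'$ on $e_1$ and $e_1+e_2$. Exactly one edge joins these two pairs of vertices. Exchange the items within neither pair, one pair, or both pairs, and take the alternating sum of the four objective values. This gives

$$a_{ij}-a_{i'j}-a_{ij'}+a_{i'j'}=0.$$

These relations determine $A$ from the $n$ entries $a_{12},\dots,a_{1n},a_{23}$. The bound on $\dim P$ follows.

Now let $\mathcal L$ be the span of the differences of feasible points. Map each direction in $\mathcal L$ to the changes that it causes in the $s$ slacks and the $k$ integer variables. A direction in the kernel can be followed indefinitely without losing feasibility. Since $P$ is bounded, such a direction does not change $W$. Hence $\dim P\le s+k$. q.e.d.

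For general integer variables, the number of values of the integer vector is not bounded in terms of $k$. We follow the slicing argument of Cevallos, Weltge and Zenklusen [5], with the flatness theorem replaced by the following result of Reis and Rothvoss [17, Theorem 3].

*Let $K$ be a convex body and $\Lambda$ a full-rank lattice in a Euclidean space of dimension at most $k$. Let $\mu$ be the least number for which $\Lambda+\mu K$ is the whole space. Then there is a subspace of some dimension $i\ge1$ such that the orthogonal projection $\Lambda'$ of $\Lambda$ is a lattice, and the projection $K'$ of $K$ satisfies*

$$\mathrm{vol}(K')\le\big(C_0\log^3(2k)/\mu\big)^i\det\Lambda'.\tag{7}$$

Here $C_0\ge1$ is an absolute constant.

**Lemma 5.3** *Let $k\ge1$, $0<\delta<1$ and $\Theta=2C_0\log^3(2k)/\delta$. Every finite set $Z\subseteq\mathbb Z^k$ can be partitioned into at most $\Theta^k$ parts $Z'$ with the following property. For each $\zeta$ in the affine hull of $Z'$, there is $\zeta'\in\mathrm{conv}\,Z'$ with $(1-\delta)\zeta+\delta\zeta'\in\mathbb Z^k$.*

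**Proof:** We prove the bound $\Theta^j$ by induction on the affine dimension $j$ of $Z$. The case $j=0$ is clear. Translate so that $0\in Z$, and work in the span of $Z$. Let $K=\mathrm{conv}\,Z$, and let $\Lambda$ be the lattice of integer points in this span.

If $\mu\le\delta$, then $-(1-\delta)\zeta\in\Lambda+\delta K$ for every $\zeta$ in the span, so one part suffices.

Otherwise take the projection in (7). Since $\Lambda'+\mu K'$ covers the subspace, $\mu K'$ contains a measurable fundamental domain of $\Lambda'$. The translates of this domain by the points of $K'\cap\Lambda'$ are disjoint subsets of $(1+\mu)K'$. Therefore

$$|K'\cap\Lambda'|\le(1+\mu)^i\,\mathrm{vol}(K')/\det\Lambda'\le\Theta^i.$$

Split $Z$ according to the projection. Each part has affine dimension at most $j-i$, and the induction hypothesis applies. q.e.d.

**Theorem 5.4** *There is a constant $C'$ such that every formulation of size at most $s$, where $s\ge n$, with $k$ arbitrary integer variables has*

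$$k\ \ge\ \frac{n\log n}{C'\log\log s}-n.$$

**Proof:** The case $k=0$ follows from Theorem 5.1, so assume that $1\le k\le nd$. For each $\pi\in\Gamma$ choose a feasible point above $W^\pi$. Apply Lemma 5.3 to the integer vectors of these points, with $\delta=\eta/(1+\eta)$ and $\eta$ as in Theorem 3.4. This gives $(\log s)^{O(k)}$ parts.

For a part $Z'$, let $Q$ be the linear relaxation of the formulation, together with (4) and the equations that confine the integer variables to the affine hull of $Z'$. Let $\omega\in Q$. By Lemma 5.3, there is a convex combination $\omega'$ of the chosen points of this part such that $\omega''=(1-\delta)\omega+\delta\omega'$ is integral in the integer variables.

The point $\omega''$ is feasible and satisfies (4). Hence the $W$-parts of $\omega''$ and $\omega'$ both lie in $\Phi$. Since $\omega=(1+\eta)\omega''-\eta\omega'$, Theorem 3.4 applies to $Q$. Summing over the parts gives

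$$|\Gamma|\le(\log s)^{O(k)}\,n^{n/2}(\log s)^{cn},$$

and Lemma 3.1 completes the proof. q.e.d.

## 6. CONCLUSIONS

For the QAP on the hypercube, we have determined the least number of binary variables in a polynomial-size binary formulation whose constraints do not depend on the cost matrix. It is $\frac12n\log n$, up to an error of $O(n\log\log n)$. One explicit model attains this count with $(\frac12+o(1))n^2$ constraints, which is also asymptotically optimal.

These results concern the size of a model. The error terms in Theorem 4.3 are large for small $d$, and we make no claim about the strength of the LP relaxation or about running times. The lower bounds do not apply to models that place $A$ in the constraints.

Two questions remain. For general integer variables and polynomial size, Theorems 4.3 and 5.4 leave a factor $O(\log\log n)$ between the bounds. It would also be interesting to know for which other graphs on $n$ vertices the number of binary variables needed is asymptotically the size of a minimum vertex cover times $\log n$.
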